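# The cost of external stability for polyhedral approximations of convex-valued set optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider set optimization problems whose values are compact convex subsets of a ball of radius $R$ in $\mathbb R^d$, $d\ge2$, ordered by a closed, convex, pointed and solid cone. Each value of diameter $r$ is replaced, according to a fixed rule, by a polytope with at most $N(r)$ vertices, where $N$ is nondecreasing. We prove that, for every rule, the worst-case distance from a Geoffroy minimal value of the approximate problem to those of the original problem is at least a constant times $\int_0^R N(r)^{-2/(d-1)}\,dr$. An order-preserving rule attains this bound up to a constant, provided that $N$ exceeds a fixed threshold and that either the cone is polyhedral or $N$ is constant. The same proofs give an integral test for inclusion-preserving approximation of convex sets by polytopes.

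## 1 Introduction

In Kuroiwa's approach to set optimization [13], the values of the objective map are compared as whole sets. These values are often convex, as for set-valued risk measures [9], while computations are usually carried out on polyhedral data [15]. It is therefore natural to ask what happens to minimal solutions when values are replaced by polytopes. Following Gutiérrez *et al.* [8], internal stability means that every minimal value is approached by minimal values of the approximate problems. External stability means that the approximate problems produce no others in the limit. Sufficient conditions can be found in [1, 8, 12].

Larrouy [14] studied both properties in Geoffroy spaces, which carry the set order topology of [7]. The external stability theorem for Geoffroy minimal solutions [14, Theorem 4.6] assumes the *sequential lower converse property*, under which the approximate problems reproduce the order relations of the limit problem. We observe that, in the setting of that theorem, this assumption forces the objective to be locally constant up to equivalence. Yet some form of it is unavoidable: an externally stable rule must preserve the order between values that are far apart. Hence the extent to which the theorem can be improved for such rules depends on the cost of preserving order.

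Without this constraint, the cost of approximation is known. A compact convex set of diameter $r$ in $\mathbb R^d$ is within Hausdorff distance $\varepsilon$ of a polytope with $O((1+r/\varepsilon)^{(d-1)/2})$ facets (Dudley [5]) or vertices (Bronshtein and Ivanov [4]). Arya, Arya, da Fonseca and Mount [2] obtained the same bound for the total number of faces. These constructions treat each set separately. Rounding to a grid preserves inclusion, but gives a ball about $(r/\varepsilon)^{d(d-1)/(d+1)}$ vertices [3].

Suppose that a value of diameter $r$ may use $N(r)$ vertices, with $N$ nondecreasing and above a fixed threshold, and that all values lie in a ball of radius $R$. The results above give an approximation error of order $\sup_{r\le R} rN(r)^{-2/(d-1)}$. We show that the worst-case error in external stability is instead at least of order
$$\int_0^R N(r)^{-2/(d-1)}\,dr .$$
Thus the errors made at different scales add up. This holds for every closed, convex, pointed and solid cone and for every rule that acts value by value. We then construct a rule attaining the bound for polyhedral cones, even when all faces are counted. It preserves order and convexity. For other cones we attain the bound when $N$ is constant. To our knowledge, neither the lower bound nor an order-preserving construction of this size was known.

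Section 2 fixes notation and relates external stability to order preservation. Section 3 proves the lower bound. Section 4 gives the construction, the resulting stability theorems and an example. Section 5 lists open questions.

## 2 Preliminaries and notations

### 2.1 Background materials

Throughout, $d\ge2$, $m:=d-1$, and $\mathbb B$ is the closed Euclidean unit ball of $\mathbb R^d$. The cone $C\subset\mathbb R^d$ is closed, convex and pointed, so its polar $C^\circ:=\{u\mid\langle u,z\rangle\le0\ \forall z\in C\}$ has nonempty interior. We assume that $C$ is solid whenever optimization problems are discussed. The geometric results (Theorem 3.1 and Section 4.1) do not need this, and cover $C=\{0\}$. We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on $d$ and $C$, and $a\asymp b$ if also $b\lesssim a$.

For nonempty sets $A,A'$, put
$$e_C(A',A):=\sup_{z\in A'}\operatorname{dist}(z,A+C),\qquad d_C(A,A'):=\max\{e_C(A,A'),e_C(A',A)\}.$$
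We write $A\curlyeqprec A'$ if $A'\subset\operatorname{cl}(A+C)$, and $A\approx A'$ if $d_C(A,A')=0$. Let $h_A$ be the support function of $A$. For compact convex sets, and for their sums with $C$,
$$A\curlyeqprec A'\iff h_{A'}\le h_A\text{ on }C^\circ,\qquad d_C(A,A')=\sup_{u\in C^\circ\cap\mathbb B}|h_A(u)-h_{A'}(u)|.$$

Let $F$ be a map with nonempty values on a subset $D$ of a normed space. A point $\bar x\in D$ is a *Geoffroy minimal solution*, written $\bar x\in\mathcal G\mathrm{Eff}(F)$, if $F(x)\curlyeqprec F(\bar x)$ implies $F(\bar x)\curlyeqprec F(x)$ for all $x\in D$.

For solid $C$, we have $e_C(A_n',A_n)\to0$ exactly when, for each $\varepsilon\in\operatorname{int}C$, the relation $A_n-\varepsilon\curlyeqprec A_n'$ holds eventually. The notions of [14] can therefore be stated as follows. The map $F$ is *lower $\tau^C$-semicontinuous* if $e_C(F(x_n),F(x))\to0$ whenever $x_n\to x$ in $D$. Maps $F_n$ defined on $D_n$ *sequentially Gamma-cone converge* to $F$ if:

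- every sequence $x_n\in D_n$ has a cluster point in $D$;
- $e_C(F_n(x_n),F(x))\to0$ whenever $D_n\ni x_n\to x\in D$;
- every $x\in D$ has a *recovery sequence* $D_n\ni x_n^\star\to x$ with $d_C(F_n(x_n^\star),F(x))\to0$.

The next fact is standard (compare [10]).

**Lemma 2.1.** *Let $D$ be compact. Assume that $x\mapsto\operatorname{cl}(F(x)+C)$ has a closed graph, which holds if $F$ is lower $\tau^C$-semicontinuous. Then for each $x\in D$ there is $\bar x\in\mathcal G\mathrm{Eff}(F)$ with $F(\bar x)\curlyeqprec F(x)$.*

*Proof.* The sets $\{y\in D\mid F(y)\curlyeqprec F(x)\}$ are nonempty and compact, and they are nested along any chain. Hence every chain has a lower bound, and Zorn's lemma applies. ∎

### 2.2 On the sequential lower converse property

This property [14, Definition 4.5] requires that $F_n(x_n)\curlyeqprec F_n(y_n)$ eventually, whenever $x_n,y_n\in D_n$ converge to points $x,y\in D$ with $F(x)\curlyeqprec F(y)$.

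**Proposition 2.2.** *If $F_n$ sequentially Gamma-cone converges to $F$ and the sequential lower converse property holds, then $F$ is locally constant up to $\approx$.*

*Proof.* Suppose that $y^k\to x$ in $D$ with $F(y^k)\not\approx F(x)$. Let $(x_n^\star)_n$ and $(y_n^k)_n$ be recovery sequences for $x$ and $y^k$. Choose $n_1<n_2<\cdots$ with $\|y^k_{n_k}-y^k\|<1/k$ and $F_{n_k}(y^k_{n_k})\not\approx F_{n_k}(x^\star_{n_k})$. Put $y_n:=y_n^k$ if $n=n_k$, and $y_n:=x_n^\star$ otherwise. Both $y_n$ and $x_n^\star$ tend to $x$. Applying the property in both directions gives $F_n(y_n)\approx F_n(x_n^\star)$ eventually, a contradiction. ∎

### 2.3 Approximation rules

For $R\in(0,\infty]$, let $\mathcal K_R$ be the family of nonempty compact convex subsets of $R\mathbb B$, with $\infty\mathbb B:=\mathbb R^d$. A problem is *admissible* if its domain $D$ is nonempty and compact and its objective $F:D\to\mathcal K_R$ is lower $\tau^C$-semicontinuous. A *budget* is a nondecreasing function $N:[0,\infty)\to[1,\infty)$. We set
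$$I(N,R):=\int_0^RN(r)^{-2/m}\,dr .$$

**Definition 2.3 (Rule).** An *$N$-rule* assigns to each $A\in\mathcal K_R$ a set $TA=\operatorname{conv}V+C$, where $1\le\#V\le N(\operatorname{diam}A)$. It is *order-preserving* if $A\curlyeqprec A'$ implies $TA\curlyeqprec TA'$, that is, $TA'\subset TA$. It is *concave* if $tTA+(1-t)TA'\subset T(tA+(1-t)A')$ for all $t\in[0,1]$.

No continuity or measurability is required of a rule. Recall that $F$ is *convex* on a convex domain if $F(tx+(1-t)y)\curlyeqprec tF(x)+(1-t)F(y)$. If $T$ is order-preserving and concave, then $T\circ F$ is convex whenever $F$ is.

**Definition 2.4 (Accuracy and external error).** We put $\operatorname{acc}(T):=\sup_{A\in\mathcal K_R}d_C(TA,A)$ and
$$\operatorname{ext}(T):=\sup_{F\text{ admissible}}\ \sup_{x\in\mathcal G\mathrm{Eff}(T\circ F)}\ \inf_{\bar x\in\mathcal G\mathrm{Eff}(F)}d_C\big(TF(x),F(\bar x)\big).$$

Thus $\operatorname{ext}(T)$ measures external stability in the image space.

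**Lemma 2.5.** *Let $T$ be an $N$-rule.*

*(a) We have $\operatorname{acc}(T)\le\operatorname{ext}(T)$. If $A\curlyeqprec A'$ and $d_C(A,A')>2\operatorname{ext}(T)$, then $TA\curlyeqprec TA'$.*

*(b) If $T$ is order-preserving and $F$ is admissible, then for each $x\in\mathcal G\mathrm{Eff}(T\circ F)$ there is $\bar x\in\mathcal G\mathrm{Eff}(F)$ with $TF(x)=TF(\bar x)$. In particular, $\operatorname{ext}(T)=\operatorname{acc}(T)$.*

*Proof.* (a) One-point problems give the inequality. In the two-point problem with values $A$ and $A'$, only $A$ is minimal. If $TA\curlyeqprec TA'$ fails, then $TA'$ is minimal for the approximate problem, so $d_C(TA',A)\le\operatorname{ext}(T)$. It follows that $d_C(A',A)\le2\operatorname{ext}(T)$.

(b) Take $\bar x$ from Lemma 2.1. Then $TF(\bar x)\curlyeqprec TF(x)$, and the minimality of $x$ gives equality. ∎

## 3 A lower bound for external stability

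We test a rule on a random chain of nested balls with a common tangent hyperplane. Along the chain, the supporting hyperplanes of the approximations can only move outwards, and their total displacement is bounded by the error. We show that a shortage of vertices at each scale uses up part of this displacement.

**Theorem 3.1 (Errors add up over scales).** *Let $T$ be an $N$-rule on $\mathcal K_R$ and let $\sigma>0$. Assume that, for all Euclidean balls $A,A'\in\mathcal K_R$,*

*(a) $d_C(TA,A)\le\sigma$;*

*(b) $TA'\subset TA$ whenever $A'\subset A$ and $d_C(A,A')>2\sigma$.*

*Then $I(N,R)\lesssim\sigma$.*

*Proof.* By restriction and monotone convergence, we may assume $R<\infty$.

**Step 1. Scales.** Fix distinct unit vectors $v_1,v_2\in C^\circ$. A ball $A$ of radius $r$ satisfies
$$h_A(v_1)+h_A(v_2)-h_A(v_1+v_2)=r(2-|v_1+v_2|).$$
Hence there is $\Lambda\ge1$, depending only on $C$, such that balls whose radii differ by at least $\Lambda\sigma$ are at $d_C$-distance greater than $2\sigma$. Put $r_j:=4^j\Lambda\sigma$. If $r_0>R/10$, then $I(N,R)\le R\lesssim\sigma$. Otherwise, let $J$ be the largest index with $r_J\le R/10$.

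To ensure measurability, we round the centers. Put $\theta:=\sigma/(J+1)$, and let $[x]$ be a coordinatewise rounding of $x$ to a grid so fine that $|[x]-x|\le\theta/2$. For $|x|\le R/2$ and $0\le j\le J$, set
$$A_j(x):=[x]+(r_j+j\theta)\mathbb B .$$
This ball belongs to $\mathcal K_R$, has diameter at most $4r_j$, and is within Hausdorff distance $\sigma$ of $x+r_j\mathbb B$. Write $TA_j(x)=\operatorname{conv}V_j(x)+C$, where $V_j(x)$ depends only on $j$ and $[x]$ and has at most $N_j:=N(4r_j)$ elements. By (a), the convex function $f_{j,x}(v):=\max_{z\in V_j(x)}\langle v,z-x\rangle$ satisfies
$$\big|f_{j,x}(v)-r_j|v|\big|\le2\sigma\qquad(v\in C^\circ\cap\mathbb B).\tag{1}$$

Fix cubes $Q_k:=u_0+[-k\alpha,k\alpha]^d$, $k=1,2,3$, depending only on $C$, with $\alpha>0$ and $Q_3\subset(C^\circ\cap\mathbb B)\setminus\{0\}$. Since $|f_{j,x}|\le3r_j$ on $Q_3$, all subgradients of $f_{j,x}$ on $Q_2$ have norm at most $L_j:=6r_j/\alpha$.

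**Step 2. A random chain.** Let $u$ and $p$ be independent and uniformly distributed in $Q_1$ and $(R/4)\mathbb B$, respectively. Put $x_j:=p-r_ju/|u|$. The law of $(x_j,u)$ has density at most $2^d$ with respect to the uniform law on $(R/2)\mathbb B\times Q_1$. So every nonnegative Borel function $\psi$ satisfies
$$\mathbb E\,\psi(x_j,u)\le2^d\sup_{|x|\le R/2}\mathbb E\,\psi(x,u).\tag{2}$$

Since $|[x_j]-[x_{j-1}]|\le r_j-r_{j-1}+\theta$, we have $A_{j-1}(x_{j-1})\subset A_j(x_j)$. By (b) and the choice of $\Lambda$,
$$TA_{j-1}(x_{j-1})\subset TA_j(x_j)\qquad(1\le j\le J).\tag{3}$$
Let $z_j$ maximize $\langle u,\cdot\rangle$ on $V_j(x_j)$, with ties broken lexicographically. Put $t_j:=\langle u,z_j-z_{j-1}\rangle$ and $g_j:=\mathbb E\,t_j$. By (3), $t_j\ge0$. By (1), $|\langle u,z_j-p\rangle|\le2\sigma$. Therefore
$$\sum_{j=1}^Jg_j\le4\sigma.\tag{4}$$

**Step 3. The points $z_j$ move slowly.** Fix $j\ge1$ and $s\in(0,\alpha]$. Write $f:=f_{j,x_j}$, and let $v=\pm se_i$, where $e_i$ is a coordinate vector. By (3) and the definition of $z_j$,
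$$f(u+v)\ge f(u)-t_j+\langle v,z_{j-1}-x_j\rangle,\qquad f(u-v)\ge f(u)-\langle v,z_j-x_j\rangle .$$
Adding these inequalities, choosing the sign of $v$ and summing over $i$, we get
$$s|z_j-z_{j-1}|\le d\,t_j+\sum_{i=1}^d\big(f(u+se_i)+f(u-se_i)-2f(u)\big).\tag{5}$$
If $\varphi$ is $L$-Lipschitz on $[a-s,b+s]$ and $G(t):=\varphi(t+s)-\varphi(t)$, then
$$\int_a^b\big(\varphi(t+s)+\varphi(t-s)-2\varphi(t)\big)dt=\int_{b-s}^bG-\int_{a-s}^aG\le2Ls^2 .$$
We apply this to $f_{j,x}$ along coordinate lines, for fixed $x$. The second differences in (5) are nonnegative, so (2) gives
$$\mathbb E|z_j-z_{j-1}|\lesssim g_j/s+r_js .$$
Since $g_j\le4\sigma\le r_j$, we may take $s=\alpha\sqrt{g_j/r_j}$, or let $s\to0$ if $g_j=0$. Thus $\mathbb E|z_j-z_{j-1}|\le c\sqrt{r_jg_j}$ with $c\lesssim1$.

Put $b_j:=r_j^{-1/2}\,\mathbb E|z_j-p|$. Then $b_j\le\frac12b_{j-1}+c\sqrt{g_j}$, and so $b_j^2\le\frac12b_{j-1}^2+2c^2g_j$. Moreover, $z_0-x_0$ is a subgradient of $f_{0,x_0}$ at $u$. Hence $|z_0-p|\le L_0+r_0$ and $b_0^2\lesssim\sigma$. Summing and using (4), we obtain
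$$\sum_{j=0}^Jb_j^2\lesssim\sigma.\tag{6}$$

**Step 4. The points $z_j$ are far from $p$.** The law of $u/|u|$ has a bounded density on the unit sphere. So, for fixed $x$ and $\eta>0$, the point $x+r_ju/|u|$ lies within $\eta r_j$ of $V_j(x)$ with probability $\lesssim N_j\eta^m$. By (2),
$$\mathbb P\big(|z_j-p|\le\eta r_j\big)\lesssim N_j\eta^m .$$
This probability is at most $1/2$ when $\eta$ is a small constant multiple of $N_j^{-1/m}$. Hence $r_jN_j^{-2/m}\lesssim b_j^2$. Finally, $N$ is nondecreasing, $N\ge1$ and $R<40r_J$, so (6) yields
$$I(N,R)\le4r_0+36\sum_{j=0}^Jr_jN_j^{-2/m}\lesssim\sigma .\qquad∎$$

**Theorem 3.2 (Lower bound for the external error).** *Let $C$ be solid. Every $N$-rule $T$ on $\mathcal K_R$ satisfies $I(N,R)\lesssim\operatorname{ext}(T)$.*

*Proof.* By Lemma 2.5(a), Theorem 3.1 applies with any finite $\sigma>\operatorname{ext}(T)$. ∎

**Remark 3.3.** The proof uses only problems with at most two feasible points whose values are balls.

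## 4 Stability results for polyhedral approximations

### 4.1 An order-preserving rule

In this subsection, $C$ is polyhedral. Then $C^\circ$ is a finite union of cones generated by bases of $\mathbb R^d$. In each of them we normalize the largest coordinate to $1$. This gives finitely many bases $(v_0^a,\dots,v_m^a)$ such that $C^\circ$ is the union of the rays through the points
$$v_0^a+s_1v_1^a+\dots+s_mv_m^a,\qquad s\in[0,1]^m .$$
A *node* is a pair $\nu=(a,s)$ in which all $s_i$ are dyadic rationals, and $u_\nu$ denotes the corresponding point. Note that $|u_\nu|\asymp1$.

The *level* $\ell(t)$ of a dyadic number $t\in(0,1]$ is the integer $\ell\ge0$ for which $2^\ell t$ is odd. We set $\ell(0):=-1$. Given a bounded nondecreasing function $\phi:\{-1,0,1,\dots\}\to[0,\infty)$ and a nonempty compact convex set $A$, define
$$T_\phi A:=\Big\{z\ \Big|\ \langle u_\nu,z\rangle\le h_A(u_\nu)+\sum_{i=1}^m\phi(\ell(s_i))\ \text{ for all nodes }\nu=(a,s)\Big\}.$$
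The right-hand sides are increasing affine functions of $h_A|_{C^\circ}$, so $T_\phi$ is order-preserving and concave. The rays through the $u_\nu$ are dense in $C^\circ$. Hence $T_\phi A$ has recession cone $C$, and
$$A+C\subset T_\phi A,\qquad d_C(T_\phi A,A)\lesssim\sup\phi.\tag{7}$$

Finer nodes receive more slack, and this makes most constraints redundant. Three ideas in the next proof come from earlier work. The inverse-square increments follow the layer thicknesses of [2]. The parity argument is a multidimensional form of the dyadic conflict-free coloring of intervals (see [6]). Packing the sums of points and normals goes back to [4, 5, 16].

**Proposition 4.1 (Number of faces).** *There is $N_0=N_0(d,C)\ge1$ with the following property. Let $r>0$ and let $n\ge0$ be an integer. Assume that $\operatorname{diam}A\le r$, that $\sup\phi\le4r$, and that*
$$\phi(\ell)-\phi(\ell-1)\ge r\gamma_n(\ell)\quad(\ell\ge0),\qquad\text{where }\gamma_n(\ell):=\frac{4^{-n}}{(|\ell-n|+2)^2}.$$
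*Then $T_\phi A$ is a polyhedron with at most $N_02^{nm}$ faces in total.*

*Proof.* After translating and scaling, $r=1$ and $0\in A\subset\mathbb B$. Then $h:=h_A$ is $1$-Lipschitz. Put $P:=T_\phi A$ and
$$S(z,\nu):=h(u_\nu)+\sum_i\phi(\ell(s_i))-\langle u_\nu,z\rangle .$$
We call $\nu$ *tight* at $z\in P$ if $S(z,\nu)=0$.

**Step 1. $P$ is a polyhedron with bounded vertices.** Let $\nu=(a,s)$ satisfy $\ell:=\ell(s_i)\ge1$, that is, $0<s_i<1$. Replacing $s_i$ by $s_i\pm2^{-\ell}$ gives nodes $\nu^\pm$ whose $i$-th level is smaller. With $u:=u_\nu$ and $v:=2^{-\ell}v_i^a$, we have for all $z\in\mathbb R^d$
$$S(z,\nu^+)+S(z,\nu^-)-2S(z,\nu)\le h(u+v)+h(u-v)-2h(u)-2\gamma_n(\ell).\tag{8}$$
The right-hand side is at most $2|v|-2\gamma_n(\ell)$, which is negative for large $\ell$. The constraint $\nu$ then follows from $\nu^+$ and $\nu^-$. By induction on the sum of the levels, finitely many constraints define $P$. Since $C$ is pointed, $P$ is the sum of $C$ and the convex hull of its vertices, and every nonempty face contains a vertex.

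Let $\nu$ be tight at $z\in P$. Then $|\langle u_\nu,z\rangle|\lesssim1$. If $0<s_i<1$, we also have $0\le S(z,\nu^\pm)\le|v|\mp\langle v,z\rangle$, so $|\langle v_i^a,z\rangle|\le|v_i^a|$. Consequently, $|\langle v_0^a+\sum_{i:s_i=1}v_i^a,z\rangle|\lesssim1$. Thus $u_\nu$ is a linear combination of vectors $w$ that belong to a fixed finite set and satisfy $|\langle w,z\rangle|\lesssim1$. At a vertex, the tight normals span $\mathbb R^d$. Hence all vertices lie in $P_0:=P\cap\beta\mathbb B$ for some $\beta\lesssim1$.

**Step 2. Nodes of the same type repel each other.** The *type* of $\nu=(a,s)$ is $(a,\ell_1,\dots,\ell_m)$, where $\ell_i:=\ell(s_i)$. Its *rank* is $\max_i|\ell_i-n|$. Fix an integer $K\ge0$ and put
$$\delta:=4^{-n}(K+2)^{-2},\qquad\lambda:=2^{K/(6md)} .$$
Let $\nu=(a,s)$ and $\nu'=(a,s')$ be distinct nodes of the same type, of rank at most $K$. We claim that
$$\nu\text{ tight at }z\in P\ \Longrightarrow\ S(z,\nu')\ge\delta.\tag{9}$$
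The numbers $2^{\ell_i}(s_i'-s_i)$ are even integers. They vanish when $\ell_i\le0$, and they are not all zero. Let $q\ge2$ be their greatest common divisor, and put $s'':=s+(s'-s)/q$. Each $2^{\ell_i}(s_i''-s_i)$ is an integer, and at least one is odd. So no level increases from $s$ to $s''$, and at least one decreases. The convexity of $h$ now gives
$$0\le S(z,(a,s''))\le(1-1/q)S(z,\nu)+S(z,\nu')/q-\delta,$$
which proves (9).

Call a tuple of nodes *tight* if all its entries are tight at a common point of $P_0$. Let $(\nu_k)$ and $(\nu_k')$ be distinct tuples, tight at $z$ and $z'$, whose corresponding entries have the same type, of rank at most $K$. Let $b=\sum_k\theta_ku_{\nu_k}$ and $b'=\sum_k\theta_k'u_{\nu_k'}$, with all coefficients in $[1,2]$. By (9),
$$\langle z-z',b-b'\rangle=\sum_k\theta_kS(z',\nu_k)+\sum_k\theta_k'S(z,\nu_k')\ge2\delta.\tag{10}$$
Since $|x+y|^2\ge4\langle x,y\rangle$, it follows that
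$$|(z+b)-(z'+b')|>2\sqrt\delta.\tag{11}$$

We shall use the following *packing bound*. Suppose that some subsets of a ball of radius $\lesssim1$ are at mutual distances at least $2\sqrt\delta$, and that each contains a parallelogram of area at least $\rho$. Comparing the volumes of their $\sqrt\delta$-neighborhoods shows that there are $\lesssim\rho^{-1}\delta^{-(d-2)/2}$ of them.

**Step 3. Counting tight nodes.** Fix a type of rank exactly $K$. Let $M$ be the set of nodes of this type that are tight at some point of $P_0$. We claim that
$$\#M\lesssim\lambda^{-2d}\delta^{-m/2}.\tag{12}$$
Put $k_i:=\ell_i-n$. The number of all nodes of this type is at most
$$\prod_i2^{\ell_i+1}\lesssim2^{\sum_ik_i}\delta^{-m/2}.$$
This proves (12) when $K$ is bounded by a constant. It also proves (12) when $K>0$ and all $k_i\le K/(2m)$, because then some $k_i$ equals $-K$ and $\sum_ik_i\le-K/2$.

We may thus assume that $k_i>K/(2m)$ for some $i$, and that $K$ is so large that $v:=2^{-\ell_i}v_i^a$ satisfies $|v|\le|u_\nu|/2$ for every node $\nu$. Let $\nu\in M$ be tight at $z_\nu\in P_0$, and write $u:=u_\nu$. By (8),
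$$h(u+v)+h(u-v)-2h(u)\ge2\delta .$$
Choose $y_0\in A$ with $\langle u,y_0\rangle=h(u)$. After changing the sign of $v$ if necessary, there is $y_1\in A$ with $\langle u+v,y_1-y_0\rangle\ge\delta$. With $\xi:=\langle v,y_1-y_0\rangle$, this gives $0\le\langle u,y_0-y_1\rangle\le\xi-\delta$. Put
$$w:=\frac{\delta}{2\xi}(y_1-y_0),\qquad Y_\nu:=[y_0,y_0+w]\subset A .$$
Then $\langle v,w\rangle=\delta/2$ and $|\langle u,w\rangle|\le\delta/2$. So the component of $w$ orthogonal to $u$ has length at least $\delta/(4|v|)$. Hence the parallelogram $X_\nu:=z_\nu+Y_\nu+[1,2]u_\nu$ has area $\gtrsim2^{\ell_i}\delta$.

For $y\in Y_\nu$ and $y'\in A$, we have $\langle u_\nu,y-y'\rangle\ge-\delta/2$. Let $\nu\ne\nu'$ in $M$, $y\in Y_\nu$, $y'\in Y_{\nu'}$ and $\theta,\theta'\in[1,2]$. Using (9), we get
$$\big\langle(z_\nu+y)-(z_{\nu'}+y'),\ \theta u_\nu-\theta'u_{\nu'}\big\rangle\ge(\theta+\theta')\delta/2\ge\delta .$$
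As in (11), the sets $X_\nu$ are at mutual distances at least $2\sqrt\delta$. The packing bound gives
$$\#M\lesssim2^{-\ell_i}\delta^{-d/2}=2^{-k_i}(K+2)\,\delta^{-m/2}\lesssim2^{-K/(3m)}\delta^{-m/2},$$
which is (12).

**Step 4. Counting tight tuples.** Fix $d$ types of rank at most $K$, the first being the type of Step 3. We show that there are $\lesssim\lambda^{-1}\delta^{-m/2}$ tight tuples $(\nu_1,\dots,\nu_d)$ with these types. Put $\omega:=\lambda\sqrt\delta$. Call a tuple *wide* if some $u_{\nu_k}$ is at distance greater than $\omega$ from the line $\mathbb Ru_{\nu_1}$, and *narrow* otherwise.

If a wide tuple is tight at $z\in P_0$, then $z+\sum_k[1,2]u_{\nu_k}$ contains a parallelogram of area $\gtrsim\omega$. By (11) and the packing bound, there are $\lesssim\lambda^{-1}\delta^{-m/2}$ wide tuples.

For $\nu\in M$, let $W_\nu:=\{z\in P_0\mid S(z,\nu)=0\}$, let $\mathbb B_\nu:=\mathbb B\cap u_\nu^\perp$, and let $\mu_\nu$ be the $m$-dimensional volume of $W_\nu+\sqrt\delta\,\mathbb B_\nu$. By (11) for tuples of length one, the cylinders $W_\nu+\sqrt\delta\,\mathbb B_\nu+[1,2]u_\nu$ are disjoint. Hence
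$$\sum_{\nu\in M}\mu_\nu\lesssim1.\tag{13}$$

Fix $\nu\in M$. By convexity, $W_\nu+\omega\mathbb B_\nu$ has $m$-dimensional volume at most $\lambda^m\mu_\nu$. John's theorem [11] states that an $m$-dimensional convex body lies between an ellipsoid and its concentric $m$-fold dilate. So this set is contained in a rectangular box with half-sides $w_1,\dots,w_m\ge\omega$ such that $\prod_iw_i\lesssim\lambda^m\mu_\nu$.

Consider a narrow tuple with $\nu_1=\nu$, tight at $z\in W_\nu$. Let $z_1,\dots,z_m$ be the coordinates of $z$ along the axes of the box, measured from its center. Let $b_1,\dots,b_m$ be the components of $b:=\sum_ku_{\nu_k}$ along the same axes. Then $|z_i|\le w_i$ and $|b_i|\le d\omega$. Associate with the tuple the point $\zeta\in\mathbb R^m$ given by
$$\zeta_i:=\sqrt{\omega/w_i}\;z_i+\sqrt{w_i/\omega}\;b_i,\qquad\text{so that }|\zeta_i|\le(d+1)\sqrt{\omega w_i}.$$
For two distinct such tuples, $z-z'$ is orthogonal to $u_\nu$. Hence (10) gives $|\zeta-\zeta'|^2\ge4\langle z-z',b-b'\rangle\ge8\delta$. Since $\omega w_i\ge\delta$, the number of these tuples is
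$$\lesssim\prod_{i=1}^m\sqrt{\omega w_i/\delta}\lesssim\lambda^m\delta^{-m/4}\mu_\nu^{1/2}.$$
We sum over $\nu\in M$ using the Cauchy–Schwarz inequality, (12) and (13). The number of narrow tuples is $\lesssim\lambda^{m-d}\delta^{-m/2}=\lambda^{-1}\delta^{-m/2}$.

**Step 5. Summation.** Every nonempty proper face of $P$ is obtained by making at most $d$ constraints tight, and it meets $P_0$. It is therefore determined by a tight $d$-tuple, with repetitions allowed, whose first entry has the largest rank. There are $\lesssim(K+2)^{md}$ sequences of types with largest rank $K$. By Step 4, the number of faces is
$$\lesssim2^{nm}\sum_{K\ge0}(K+2)^{md+m}\,2^{-K/(6md)}\lesssim2^{nm}.\qquad∎$$

We now add up one slack function for each scale.

**Theorem 4.2 (Order-preserving approximation).** *Let $C$ be polyhedral, and let $N\ge N_0$ be a budget with $I(N,R)<\infty$. There is an order-preserving and concave $N$-rule $T$ on $\mathcal K_R$ with $\operatorname{acc}(T)\lesssim I(N,R)$. Moreover, each $TA$ contains $A$ and is a polyhedron with at most $N(\operatorname{diam}A)$ faces in total.*

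*Proof.* Put $\phi_n(\ell):=\sum_{k=0}^\ell\gamma_n(k)$ and $\phi_n(-1):=0$, so that $\sup\phi_n\le2\cdot4^{-n}$. Let $j$ range over the integers with $2^{j-2}<R$. Let $n_j\ge0$ be the largest integer with $N_02^{n_jm}\le N(2^{j-1})$. Then
$$\varepsilon:=\sum_j2^j4^{-n_j}\lesssim\sum_j2^jN(2^{j-1})^{-2/m}\le8\sum_j\int_{2^{j-3}}^{2^{j-2}}N(r)^{-2/m}dr\le8I(N,R).$$
Take $T:=T_\phi$ with $\phi:=\varepsilon\phi_0+\sum_j2^j\phi_{n_j}$. Since $\sup\phi\le4\varepsilon$, the accuracy bound follows from (7).

If $\operatorname{diam}A\le\varepsilon$, Proposition 4.1 with $r=\varepsilon$ and $n=0$ gives at most $N_0$ faces. Otherwise $2^{j-1}<\operatorname{diam}A\le2^j$ for one of our indices $j$. We then apply it with $r=2^j$ and $n=n_j$, and obtain at most $N(2^{j-1})\le N(\operatorname{diam}A)$ faces. ∎

Theorems 3.1 and 4.2 with $C=\{0\}$ and $R=\infty$ give the following test.

**Corollary 4.3 (Integral test).** *Let $N\ge N_0(d,\{0\})$ be a budget. The following assertions are equivalent.*

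*(i) There is an inclusion-preserving map sending each nonempty compact convex set $A\subset\mathbb R^d$ to a polytope with at most $N(\operatorname{diam}A)$ vertices, with uniformly bounded Hausdorff error.*

*(ii) The same holds with "faces" in place of "vertices".*

*(iii) $\int_0^\infty N(r)^{-2/(d-1)}\,dr<\infty$.*

### 4.2 The optimal external error

From now on $C$ is solid. We write $N_0$ for $N_0(d,\{0\})$, increased to at least $N_0(d,C)$ when $C$ is polyhedral.

**Theorem 4.4 (Optimal rate of external stability).** *Let $N\ge N_0$ be a budget with $I(N,R)<\infty$. Assume that $C$ is polyhedral or that $N$ is constant. Then*
$$\inf\{\operatorname{ext}(T)\mid T\text{ is an }N\text{-rule on }\mathcal K_R\}\ \asymp\ \int_0^RN(r)^{-2/(d-1)}\,dr ,$$
*and the upper bound is achieved by an order-preserving and concave rule.*

*Proof.* The lower bound is Theorem 3.2. For polyhedral $C$, the upper bound follows from Theorem 4.2 and Lemma 2.5(b).

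If $N$ is constant, then $R<\infty$. Let $T^0$ be the rule of Theorem 4.2 for the cone $\{0\}$, and put
$$\widehat A:=(A+C)\cap R\mathbb B,\qquad TA:=T^0\widehat A+C.\tag{14}$$
The relation $A\curlyeqprec A'$ implies $\widehat{A'}\subset\widehat A$, and the map $A\mapsto\widehat A$ is concave. So $T$ is an order-preserving and concave $N$-rule. Since $\widehat A+C=A+C$, its accuracy is at most that of $T^0$. Lemma 2.5(b) completes the proof. ∎

In the framework of [14], this yields stable approximations without the sequential lower converse property.

**Theorem 4.5 (External and internal stability).** *Let $R<\infty$ and let $F:D\to\mathcal K_R$ be admissible. For $n\ge N_0$, let $F_n:=T_n\circ F$ on $D_n:=D$, where $T_n$ is the rule (14) with constant budget $n$. Then $F_n$ sequentially Gamma-cone converges to $F$, and $F_n$ is convex if $F$ is. Moreover:*

*(a) for each $x\in\mathcal G\mathrm{Eff}(F_n)$ there is $\bar x\in\mathcal G\mathrm{Eff}(F)$ with $d_C(F_n(x),F(\bar x))\lesssim Rn^{-2/(d-1)}$;*

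*(b) for each $\bar x\in\mathcal G\mathrm{Eff}(F)$ there are $x_n\in\mathcal G\mathrm{Eff}(F_n)$ with $d_C(F_n(x_n),F(\bar x))\to0$.*

*Proof.* The maps $F_n$ converge uniformly to the lower $\tau^C$-semicontinuous map $F$ on a compact set, which gives the Gamma-cone convergence. Convexity and (a) follow from the properties of (14) and Lemma 2.5(b).

For (b), we argue as in [14, Theorem 4.7]. The map $x\mapsto\widehat{F(x)}$ has a compact graph, so its support functions are upper semicontinuous in $x$. Hence $x\mapsto T^0\widehat{F(x)}$ has a compact graph and $F_n$ has a closed graph. Lemma 2.1 gives $x_n\in\mathcal G\mathrm{Eff}(F_n)$ with
$$F(\bar x)\subset F_n(\bar x)\subset F_n(x_n).$$
Along any subsequence with $x_n\to y$, we have $e_C(F_n(x_n),F(y))\to0$. So $F(y)\curlyeqprec F(\bar x)$, and $F(y)\approx F(\bar x)$ by minimality. Thus $d_C(F_n(x_n),F(\bar x))\to0$ along this subsequence. Since $D$ is compact, the same holds for the whole sequence. ∎

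**Example 4.6.** Let $C=\mathbb R^d_+$ and $\varepsilon>0$. Consider the classical budget
$$N(r)=N_1(1+r/\varepsilon)^{(d-1)/2},$$
where $N_1$ is a large constant depending on $d$. By [4], some $N$-rule has accuracy at most $\varepsilon$, whatever the value of $R$. By Theorem 4.4, the best external error for finite $R$ is of order
$$\varepsilon\log(1+R/\varepsilon).$$
For $R=\infty$, Theorem 3.2 shows that every $N$-rule has infinite external error. If the budget is multiplied by $\log(e+r/\varepsilon)^{\kappa}$ with $\kappa\ge0$, then a finite external error on $\mathcal K_\infty$ is possible exactly when $\kappa>(d-1)/2$.

## 5 Conclusion and open questions

For rules acting on compact convex values in $\mathbb R^d$, order preservation can replace the sequential lower converse property, and it is necessary between values that are far apart. Its cost is that the errors of different scales add up. For polyhedral cones and budgets above $N_0$, this is the only cost, up to a constant.

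Three questions remain open. First, for a non-polyhedral cone and a nonconstant budget we prove only the lower bound, and we do not claim that it is sharp. Second, Theorem 3.1 counts vertices, and it would be useful to know whether it holds when only facets are counted. Third, we have not tracked the dependence of our constants on $d$, which matters for problems with many criteria.
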